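# Linear Convergence of a Randomly Relaxed Averaging Block Extended Bregman-Kaczmarz Method with the $\ell_1$ Misfit for Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Bregman-Kaczmarz methods remove the inconsistency of a linear system by column steps on a data misfit, and their theory requires this misfit to be smooth. Exact removal of impulsive noise calls for the $\ell_1$ misfit, for which column steps with exact line search can stop at nonoptimal points. We show that for Gaussian measurements it suffices to multiply the line-search step by a random factor from $[1-\eta,1]$, for any fixed $\eta\in(0,1/2]$. Let the matrix be the product of an $m\times d$ Gaussian matrix and a well-conditioned dictionary with well-conditioned blocks of equal size, and let $m/d$ exceed a constant. With high probability, the auxiliary iterates converge linearly in expectation to the noise vector from every starting residual without zero entries. The contraction gap equals that of the least-squares method up to a constant factor. Any fixed fraction below one of the data may be corrupted independently of the matrix, and a further small constant fraction adversarially. The primary iterates converge linearly under the usual error bound. We also show that the result is false without relaxation. The proof uses a potential, built from the heat kernel, that measures the crowding of residuals near zero.

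**Keywords.** Extended Bregman-Kaczmarz method, Averaging block, Random relaxation, Least absolute deviations, Nonsmooth coordinate descent, Impulsive noise

## 1. Introduction

We study the combined optimization problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax=\hat y,\qquad \hat y\in\arg\min_{y\in\mathcal R(A)} g^*(b-y), \tag{1.1}
$$

with $A\in\mathbb R^{m\times n}$ and a strongly convex objective such as $f(x)=\lambda\|x\|_1+\frac12\|x\|_2^2$. The data are $b=A\bar x+e$, where many entries of $e$ may be arbitrarily large. For such noise the natural misfit is $g^*=\|\cdot\|_1$. For Gaussian measurements it returns the clean data $\hat y=A\bar x$ exactly, even when a constant fraction of the entries is corrupted [3].

The randomized Kaczmarz method [18] was extended to least-squares problems by Zouzias and Freris [23], who added an auxiliary column iteration. Du, Si and Sun [8] introduced averaging blocks into that scheme. Building on the sparse Kaczmarz method [15], Schöpfer, Lorenz, Tondji and Winkler [16] treated (1.1). Their motivating case is a product of a tall measurement matrix and a dictionary. Dong, Xiao, Yin and Yin combined these ideas in the relaxed randomized averaging block extended Bregman-Kaczmarz (rRABEBK) method [5], and later added adaptive relaxation [6]. All these analyses need a smooth misfit, so impulsive noise is handled in [16] through a smoothed $\ell_1$ norm. Adaptive relaxation and broader classes of functions are the two directions left open in [5].

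The obstacle at $g^*=\|\cdot\|_1$ is an old one. With single columns and exact line search, the auxiliary iteration is coordinate descent for least absolute deviations, a weighted-median algorithm that goes back to Edgeworth [9]. The standard theory of nonsmooth coordinate descent requires the nonsmooth part to be separable in the unknowns [19], which fails here. The algorithm is used in practice, but it can stop at nonoptimal points [11, 21], and monotone descent does not imply optimality [13].

Other algorithms avoid the obstacle. Quantile Kaczmarz methods [10, 17] discard large residuals, using a quantile chosen according to the corruption level. Coordinate subgradient methods [22] use prescribed step sizes, and primal-dual coordinate methods [4] carry additional variables. It is also known that recovery is possible when almost all data are corrupted independently of the matrix [7, 14]. Our question is whether the line-search column iteration itself reaches the solution.

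We prove that it does after a random relaxation. Let $A=GB$, where $G\in\mathbb R^{m\times d}$ is Gaussian, $B$ satisfies the conditioning hypothesis of Assumption 4.1, and $m/d$ exceeds a constant.

- The auxiliary iterates converge linearly from every starting residual without zero entries. Up to a constant, the contraction gap is that of the least-squares method, including the speed-up from averaging blocks. Any fixed fraction below one of oblivious corruptions and a small constant fraction of adversarial ones are allowed. With additional dense noise, convergence holds down to the noise level (Theorem 4.9).
- Without dense noise, the primary iterates converge linearly to the solution of (1.1) whenever $f$ satisfies the error bound used in [5, 16] (Theorem 4.11).
- A vanishing fraction of corruptions already creates a nonoptimal coordinatewise minimum, and the unrelaxed method can be caught there (Proposition 5.1).

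The method needs no information on the number or size of the corruptions. To our knowledge, this is the first linear convergence guarantee for a weighted-median column iteration in high dimension. By the last item it cannot be obtained by excluding bad points. We show instead that the iteration is repelled from them.

Section 2 collects notation and known tools, and Section 3 recalls rRABEBK. Section 4 presents the method and its analysis. Section 5 shows that relaxation is needed, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_{\min}$ for the smallest nonzero singular value, and $u_+=\max\{u,0\}$. The symbol $\xi$ denotes a standard normal variable, and $\bar\Phi(y)=\Pr(\xi>y)$. The letters $C,c$ denote positive absolute constants that may change from line to line. The sets $\mathcal I_i$ and $\mathcal J_j$ partition the rows and the columns of $A$, and

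$$
\beta^{\mathcal I}_{\max}=\max_i\frac{\|A_{\mathcal I_i,:}\|^2}{\|A_{\mathcal I_i,:}\|_F^2},\qquad
\beta^{\mathcal J}_{\max}=\max_j\frac{\|A_{:,\mathcal J_j}\|^2}{\|A_{:,\mathcal J_j}\|_F^2}.
$$

Let $f:\mathbb R^n\to\mathbb R$ be $\mu_f$-strongly convex. Then $\nabla f^*$ is $1/\mu_f$-Lipschitz. For $x^*\in\partial f(x)$, the Bregman distance satisfies

$$
D_f^{x^*}(x,y)=f^*(x^*)-\langle x^*,y\rangle+f(y)\ge\tfrac{\mu_f}{2}\|x-y\|^2 .
$$

The *error bound* holds at the solution $\hat x$ of (1.1) if, for some $\theta_f>0$,

$$
\theta_f\,D_f^{x^*}(x,\hat x)\le\|Ax-\hat y\|^2\qquad\text{whenever } x^*\in\partial f(x)\cap\mathcal R(A^\top). \tag{2.1}
$$

It always holds for $f=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$ and for $f$ with Lipschitz gradient [16, Example 3.1 and Theorem 3.9].

We use Gaussian concentration and the standard bounds on the singular values of Gaussian matrices [20]. A *slab* is a set $\{x:\langle x,w\rangle\in I\}$, where $I$ is a possibly unbounded interval. Slabs in dimension $q$ have VC dimension at most $Cq$.

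**Lemma 2.1** ([20, Section 8.3], [12]). *Let $X_1,\dots,X_N$ be independent random vectors in a space of dimension at most $q$, let $\mathcal C$ be a family of slabs, and put*

$$
\Delta=\sup_{S\in\mathcal C}\Big|\sum_i\big(\mathbf 1_S(X_i)-\Pr(X_i\in S)\big)\Big|.
$$

*For $s\ge0$, each of the following holds with probability at least $1-\mathrm e^{-s}$.*

1. *$\Delta\le C\sqrt{N(q+s)}$.*
2. *If the $X_i$ are identically distributed and every $S\in\mathcal C$ has probability at most $p\in(0,1]$, then $\Delta\le C(\sqrt{NpL}+L)$, where $L=q\log(2/p)+s$.*

The next lemma replaces independence between column blocks.

**Lemma 2.2.** *Let $G\in\mathbb R^{m\times d}$ be standard Gaussian. Let $P_j$ be nonzero orthogonal projectors in $\mathbb R^d$ and $\pi_j>0$, with $\sum_j\pi_jP_j\preceq\bar\rho I$. Suppose that $s_j\ge0$ depends only on $GP_j$ and that $\Pr(s_j>s)\le \mathrm e^{-s}$ for all $s\ge0$. Then*

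$$
\Pr\Big(\sum_j\pi_js_j>\bar\rho\,T\Big)\le2^d\mathrm e^{-T/2}.
$$

*Proof.* The geometric Brascamp-Lieb inequality [1, 2] states that

$$
\mathbb E\prod_j\psi_j(\Pi_jX)^{c_j}\le\prod_j\big(\mathbb E\,\psi_j(\Pi_jX)\big)^{c_j}
$$

for a standard Gaussian vector $X$, functions $\psi_j\ge0$, and orthogonal projectors with $\sum_jc_j\Pi_j=I$, $c_j>0$. Adding rank-one projectors with $\psi=1$ extends it to $\sum_jc_j\Pi_j\preceq I$. Apply it to the projectors $G\mapsto GP_j$, with $c_j=\pi_j/\bar\rho$ and $\psi_j=\mathrm e^{s_j/2}$. Since $\mathbb E\psi_j\le2$ and $\sum_jc_j\le d$, Markov's inequality gives the claim. ∎

## 3. The rRABEBK Method and the Nonsmooth Misfit

The rRABEBK method [5] draws a column block $\mathcal J$ and a row block $\mathcal I$ with probabilities proportional to their squared Frobenius norms. It then sets

$$
z_{k+1}^*=z_k^*-\alpha^{(z)}\,\frac{A_{:,\mathcal J}A_{:,\mathcal J}^\top\nabla g^*(z_k^*)}{\|A_{:,\mathcal J}\|_F^2}, \tag{3.1}
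$$

$$
x_{k+1}^*=x_k^*-\frac{\mu_f}{\beta^{\mathcal I}_{\max}}\,\frac{A_{\mathcal I,:}^\top\big(A_{\mathcal I,:}x_k-b_{\mathcal I}+z^*_{k+1,\mathcal I}\big)}{\|A_{\mathcal I,:}\|_F^2},\qquad x_{k+1}=\nabla f^*(x^*_{k+1}). \tag{3.2}
$$

Iteration (3.1) is block coordinate descent for $g^*$ on the affine space $b+\mathcal R(A)$. Its analysis requires $\alpha^{(z)}<2\mu_g/\beta^{\mathcal J}_{\max}$, where $1/\mu_g$ is the Lipschitz constant of $\nabla g^*$.

For $g^*=\|\cdot\|_1$ there is no such constant. The gradient becomes $\operatorname{sign}(z_k^*)$, so steps with constant relaxation do not shrink with the error. Exact line search, which is permitted for smooth misfits in [16, Remark 4.3], supplies the missing scale. A minimizer of $\alpha\mapsto\|z^*-\alpha u\|_1$ is a median of the ratios $z_i^*/u_i$ with weights $|u_i|$, and it can be found in $O(m)$ operations.

## 4. The Proposed Method

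### 4.1. An Averaging Block Method with Random Median Relaxation

> **Algorithm 1.** Input: $A$, $b$, $\eta\in(0,1/2]$, and $z_0^*\in b+\mathcal R(A)$, by default $z_0^*=b$. Set $x_0^*=0$ and $x_0=\nabla f^*(0)$. For $k=0,1,\dots$:
>
> 1. Draw $\mathcal J$ with probability $\|A_{:,\mathcal J}\|_F^2/\|A\|_F^2$ and set $u_k=A_{:,\mathcal J}A_{:,\mathcal J}^\top\operatorname{sign}(z_k^*)/\|A_{:,\mathcal J}\|_F^2$.
> 2. Let $\alpha_k$ be the smallest minimizer of $\|z_k^*-\alpha u_k\|_1$, with $\alpha_k=0$ if $u_k=0$.
> 3. Draw $\omega_k$ uniformly from $[1-\eta,1]$ and set $z_{k+1}^*=z_k^*-\omega_k\alpha_ku_k$.
> 4. Draw $\mathcal I$ with probability $\|A_{\mathcal I,:}\|_F^2/\|A\|_F^2$ and perform (3.2).

All draws are independent. By convexity $\|z_k^*\|_1$ is nonincreasing. If $z_0^*$ has no zero entry, then almost surely no $z_k^*$ has one.

Let $B\in\mathbb R^{d\times n}$ have rank $d$ and no zero column. Write $B_j=B_{:,\mathcal J_j}$, let $P_j$ be the orthogonal projector onto $\mathcal R(B_j)$, and put

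$$
\tau=\max_j\operatorname{rank}B_j,\qquad \pi_j=\frac{\|B_j\|_F^2}{\|B\|_F^2},\qquad \beta_B=\max_j\frac{\|B_j\|^2}{\|B_j\|_F^2},
$$

$$
\rho=\frac{\sigma_{\min}^2(B)}{\beta_B\|B\|_F^2},\qquad \bar\rho=\max\Big\{\Big\|\sum_j\pi_jP_j\Big\|,\ \frac\tau d\Big\}.
$$

**Assumption 4.1.** Let $\kappa\ge1$, $\zeta\in(0,1]$, $\sigma\ge0$ and $\varepsilon\in(0,1)$.

- **(A1)** $A=GB$, where $G\in\mathbb R^{m\times d}$ has independent standard normal entries. The matrix $B$ and the column partition are deterministic, with $\bar\rho\le\kappa\rho$, $d\le\varepsilon m$ and $\log n\le\sqrt m$.
- **(A2)** $b=A\bar x+e$, where $e$ differs in at most $\varepsilon m$ entries from a fixed deterministic vector $e^\circ$. At least $\zeta m$ entries of $e^\circ$ have modulus at most $\sigma$.

The vector $e^\circ$ is the oblivious noise, and $\sigma=0$ means that there is no dense noise. The vector $\bar x$ and the $\varepsilon m$ adversarial changes may depend on $G$.

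For single columns, the inequality $\bar\rho\le\kappa\rho$ holds with $\kappa=\operatorname{cond}(B)^2$. For $B=I$ with blocks of equal size $\tau$, we have $\rho=\bar\rho=\tau/n$. More generally, for blocks of equal size, full column rank and condition number at most $\kappa_1$, one can take $\kappa=\kappa_1^4\operatorname{cond}(B)^2$. This follows from $P_j\preceq B_jB_j^\top/\sigma_{\min}^2(B_j)$.

### 4.2. A Potential for the Small Residuals

The line search takes a short step only when many residuals are close to zero. We show that such a step spreads these residuals out. In this subsection the only randomness is the relaxation factor.

Fix $\gamma=1/100$, a number $\theta\in(0,1/4]$ and an integer $\nu\ge0$. For $r\in\mathbb R^m$ define

$$
N_r(s)=\#\{i:|r_i|\le s\},\qquad M_r(v)=\sum_{i=1}^m \mathrm e^{-r_i^2/(2v)} .
$$

If $r$ has no zero entry, $M_r$ increases continuously from $0$ to $m$. The definition and Jensen's inequality give

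$$
N_r(s)\le \mathrm e^{s^2/(2v)}M_r(v),\qquad \frac{M_r(\lambda v)}m\le\Big(\frac{M_r(v)}m\Big)^{1/\lambda}\quad(\lambda\ge1). \tag{4.1}
$$

The following definition says that the entries of a direction look Gaussian on the rows with small residuals.

**Definition 4.2.** Let $r$ have no zero entry. A vector $a\in\mathbb R^m$ is *$E$-regular at $r$* if $a=a'+a''$ and the following hold.

- **(R1)** For all $s\ge0$ and $y\in\mathbb R$, the discrepancy
$$
\Delta(s,y)=\sum_{i:|r_i|\le s}\big(\mathbf 1\{\operatorname{sign}(r_i)a_i'>y\}-\bar\Phi(y)\big)
$$
satisfies $|\Delta(s,y)|\le E\,(N_r(s)/m)^\gamma\,\mathrm e^{-\gamma y^2}$.
- **(R2)** $\|a''\|^2\le\min\{E^2/m,\ \nu/8\}$, and $a''$ has at most $\nu/8$ nonzero entries.
- **(R3)** $\#\{i:|a_i|\le s\}\le3ms+\nu$ for all $s\ge0$.

**Lemma 4.3.** *Let $a$ be $E$-regular at $r$, and let $t>0$. For $v>0$ and $u=v+t^2$,*

$$
\frac{M_{r-ta}(v)-\nu}{\sqrt v}\le\frac{M_r(u)-\nu}{\sqrt u}+CE\Big(\frac{M_r(u)}m\Big)^\gamma\frac tv. \tag{4.2}
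$$

*Moreover, put $\phi=M_r(t^2)/m$ and $K(t)=\|r-ta\|_1-\|r\|_1+t\langle a,\operatorname{sign}r\rangle\ge0$. Then*

$$
\frac{c\,m\phi}{\log(2/\phi)}-CE\phi^\gamma-\nu\ \le\ \frac{K(t)}t\ \le\ m\phi+CE\phi^\gamma+\nu. \tag{4.3}
$$

*Proof.* Changing signs of rows, we may assume $r_i>0$ for all $i$. Let $\psi(s,y)=\mathrm e^{-(s-ty)^2/(2v)}$. A Gaussian integral gives

$$
M_0:=\sum_i\mathbb E\,\psi(r_i,\xi)=\sqrt{v/u}\;M_r(u).
$$

As in the Koksma-Hlawka inequality, integration by parts in both variables yields

$$
M_{r-ta'}(v)-M_0=-\int_0^\infty\!\!\int_{\mathbb R}\partial_s\partial_y\psi(s,y)\,\Delta(s,y)\,dy\,ds .
$$

Put $z=(s-ty)/\sqrt v$. Then $|\partial_s\partial_y\psi|\le C(t/v)\mathrm e^{-z^2/4}$, and $s^2\le u(z^2+y^2)$ by Cauchy-Schwarz. By (R1) and (4.1),

$$
|\Delta(s,y)|\le E\,(M_r(u)/m)^\gamma\,\mathrm e^{\gamma z^2/2-\gamma y^2/2}.
$$

Integrating with $ds=\sqrt v\,dz$ gives $M_{r-ta'}(v)\le M_0+\mathcal D$, where $\mathcal D=CE(M_r(u)/m)^\gamma\,t/\sqrt v$.

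Next, $\sqrt{M_r(v)}$ is the Euclidean norm of the vector $(\mathrm e^{-r_i^2/(4v)})_i$. Hence

$$
\sqrt{M_{r-ta}(v)}\le\sqrt{M_0+\mathcal D}+Q,\qquad Q^2=\sum_i\min\{1,\ t^2(a_i'')^2/v\}.
$$

Squaring gives $M_{r-ta}(v)\le M_0+2\mathcal D+2Q\sqrt{M_0}+2Q^2$. By (R2),

$$
Q\sqrt{M_0}\le E\Big(\frac{M_r(u)}m\Big)^{1/2}\frac t{\sqrt v},\qquad 2Q^2\le\frac\nu4\min\Big\{1,\frac{t^2}v\Big\}\le\nu\big(1-\sqrt{v/u}\big).
$$

This proves (4.2).

For (4.3), note that $K(t)=2\sum_i(ta_i-r_i)_+$. Replacing $a$ by $a'$ changes this by at most $2t\|a''\|_1\le t\nu$. Further,

$$
\frac1t\sum_i(ta_i'-r_i)_+=\sum_i\mathbb E(\xi-r_i/t)_++\int_0^\infty\Delta(ty,y)\,dy .
$$

By (R1) and (4.1), the integral has modulus at most $CE\phi^\gamma$. For $y\ge0$ we have

$$
c\,(1+y^2)^{-1}\mathrm e^{-y^2/2}\le\mathbb E(\xi-y)_+\le\tfrac12\mathrm e^{-y^2/2}.
$$

This gives the upper bound. It also gives the lower bound, because the rows with $r_i^2/t^2\le2\log(2/\phi)$ carry at least half of $M_r(t^2)$. ∎

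Up to normalization, $M_r(v)/\sqrt v$ is the value at the origin and at time $v$ of the heat flow started from $\sum_i\delta_{r_i}$. Inequality (4.2) says that, up to an error, a step of length $t$ advances this flow by the time $t^2$. The following potential decreases under such a shift.

**Definition 4.4.** Let $r$ have no zero entry and let $\Lambda>0$. The pair $(r,\Lambda)$ is *admissible* if

$$
M_r(v)\le\theta m+\tfrac12\Lambda\sqrt v\qquad\text{for all }v>0 .
$$

Its *excess density* and *potential* are

$$
H(v)=\sup_{u\ge v}\Big(\frac{M_r(u)-\nu}{\sqrt u}-\Lambda\Big)_+,\qquad W(r,\Lambda)=\int_0^\infty H(v)^2\,dv .
$$

For an admissible pair, $H$ is bounded and nonincreasing, and

$$
H(v)\le\theta m/\sqrt v,\qquad H(v)=0\quad\text{for }v\ge V:=(2\theta m/\Lambda)^2. \tag{4.4}
$$

We also need the following inequality for a nondecreasing function $X\ge0$:

$$
\int_0^T\sup_{v\le u\le T}\frac{X(u)^2}u\,dv\le X(T)^2+\int_0^TX(u)^2\,\frac{du}u. \tag{4.5}
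$$

To prove it, bound the supremum by $\int_v^\infty X(\min\{u,T\})^2u^{-2}\,du$ and exchange the integrals.

The next two lemmas share one setting. The pair $(r,\Lambda)$ is admissible, $a$ is $E$-regular at $r$, and the slope $\chi=\langle a,\operatorname{sign}r\rangle$ is positive. The number $t_*>0$ minimizes $\|r-ta\|_1$, and $\omega$ is uniform on $[1-\eta,1]$. We put

$$
t=\omega t_*,\qquad r'=r-ta,\qquad \mathcal G=\int_0^{t^2}H(v)^2\,dv,\qquad Z=\chi+E+\nu .
$$

**Lemma 4.5.** *Suppose that $(r',\Lambda')$ is almost surely admissible, where $\Lambda'\ge\Lambda$ may depend on $\omega$. Then*

$$
W(r',\Lambda')\le W(r,\Lambda)-\tfrac12\mathcal G+\Xi,
$$

*where $\Xi\ge0$ satisfies $(\mathbb E\,\Xi^p)^{1/p}\le Cp\,\theta^{\gamma/8}\log(1/\eta)\,Z^2$ for all $p\ge1$.*

*Proof.* Let $H'$ be the excess density of $(r',\Lambda')$. We compare it with the shifted function $H(v+t^2)$, whose squared integral is $W(r,\Lambda)-\mathcal G$.

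*Step 1: the scales $v\ge t^2$.* Put $\bar H=H(t^2)+\nu/t$ and $v_*=(\theta m/(\Lambda+\bar H))^2$. Then $t\bar H\le\sqrt{\mathcal G}+\nu$. For $t^2\le v\le V$ and $u=v+t^2\le 2v$, admissibility gives $M_r(u)\le3\theta m$. The definition of $H$ gives $M_r(u)\le(\Lambda+\bar H)\sqrt u$. So on this range the last term of (4.2) is at most

$$
\mathcal E(v):=CE\theta^\gamma\,\frac tv\,\min\{1,v/v_*\}^{\gamma/2}\,\mathbf 1\{v\le V\}.
$$

This function is nonincreasing, and $H'$ vanishes beyond $V$. Therefore

$$
H'(v)\le H(v+t^2)+\mathcal E(v)\qquad(v\ge t^2).
$$

Clearly $t^2\mathcal E(t^2)^2+\int_{t^2}^\infty\mathcal E^2\le CE^2\theta^{2\gamma}$. For the cross term, (4.4) gives

$$
\int_{t^2}^\infty H(v+t^2)\mathcal E(v)\,dv\le CE\theta^\gamma t\int_0^V\min\Big\{\bar H,\frac{\theta m}{\sqrt v}\Big\}\min\Big\{1,\frac v{v_*}\Big\}^{\gamma/2}\frac{dv}v\le CE\theta^\gamma\,t\bar H .
$$

Indeed, the range $v\le v_*$ contributes at most $C\bar H$ to the integral. If $\bar H\le\Lambda$, the remaining range has $V/v_*\le16$. If $\bar H>\Lambda$, it contributes at most $2\theta m/\sqrt{v_*}\le4\bar H$. By Young's inequality,

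$$
\int_{t^2}^\infty H'(v)^2\,dv\le\int_{t^2}^\infty H(v+t^2)^2\,dv+\tfrac14\mathcal G+C\theta^\gamma Z^2. \tag{4.6}
$$

*Step 2: the scales $v\le t^2$.* Define

$$
R(v)=\Big(\frac{M_{r'}(v)-\nu}{\sqrt v}-\Lambda'-H(v+t^2)\Big)_+,\qquad R^*(v)=\sup_{v\le u\le t^2}R(u),\qquad I=\int_0^{t^2}R^*(v)^2\,dv .
$$

Then $H'(v)\le H(v+t^2)+R^*(v)+\mathcal E(t^2)$ for $v\le t^2$. Also $\int_0^{t^2}H(v+t^2)^2dv\le\mathcal G$. Squaring, using Young's inequality and adding (4.6), we obtain

$$
W(r',\Lambda')\le W(r,\Lambda)-\tfrac12\mathcal G+C\theta^\gamma Z^2+10I .
$$

It remains to bound the moments of $I$.

*Step 3: the effect of the random factor.* Let $X(v)=(M_{r'}(v)-\nu)_+$. Remove the $\nu$ rows with the smallest $|a_i|$. By (R3), the $l$-th smallest remaining $|a_i|$ is at least $l/(3m)$. For each remaining row,

$$
\mathbb E\,\mathrm e^{-(r_i-\omega t_*a_i)^2/(2v)}\le\min\Big\{1,\frac{\sqrt{2\pi v}}{\eta t_*|a_i|}\Big\}\le\Big(\frac{\sqrt{2\pi v}}{\eta t_*|a_i|}\Big)^{1/2}.
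$$

Summing gives $\mathbb EX(v)\le Cm\,\eta^{-1/2}(v/t_*^2)^{1/4}$. For a deterministic $\mu>0$, put

$$
I_\mu=\int_0^{t_*^2}\sup_{v\le u\le t_*^2}\frac{\min\{\mu,X(u)\}^2}u\,dv .
$$

The $L^p$ norm of $\min\{\mu,X(u)\}^2$ is at most $\mu^2\min\{1,\mathbb EX(u)/\mu\}^{1/p}$. By (4.5) and Minkowski's inequality,

$$
(\mathbb EI_\mu^p)^{1/p}\le Cp\,\mu^2\log(1/\eta)\log(2+m/\mu). \tag{4.7}
$$

*Step 4: the effect of the line search.* Let $\phi=M_r(t_*^2)/m$. Since $\|r-t_*a\|_1\le\|r\|_1$, we have $K(t_*)\le t_*\chi$. Thus (4.3) gives

$$
m\phi\le CZ\log(2/\phi). \tag{4.8}
$$

Suppose first that $\phi>\sqrt\theta$. Admissibility of $(r',\Lambda')$ gives $\sqrt v\,R(v)\le\min\{\theta m,X(v)\}$, so $I\le I_{\theta m}$. By (4.7) and (4.8),

$$
(\mathbb EI^p)^{1/p}\le Cp\log(1/\eta)\,\theta\log^3(2/\theta)\,Z^2,
$$

which suffices.

Now suppose that $\phi\le\sqrt\theta$. Put $\lambda=\phi^{\gamma/4}$ and $v_1=\lambda^2t^2$. By (4.1), $M_r(2t^2)\le m\sqrt\phi$. So (4.2) gives $R(v)\le CE\lambda^2t/v$ for $v\le t^2$. At $v=v_1$ it also gives

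$$
X(v_1)\le\lambda m\phi^{1/(1+\lambda^2)}+CE\lambda\le\mu:=C\lambda(m\phi+E).
$$

Here we used that $\lambda^2\log(1/\phi)$ is bounded by an absolute constant. Since $X$ is nondecreasing, $\sqrt v\,R(v)\le\min\{\mu,X(v)\}$ for $v\le v_1$. Splitting the supremum in $R^*$ at $v_1$ yields

$$
I\le\int_0^{t^2}\Big(\frac{CE\lambda^2t}{\max\{v,v_1\}}\Big)^2dv+I_\mu\le CE^2\lambda^2+I_\mu .
$$

We have $m/\mu\le C\phi^{-2}$, and $\mu\le C\lambda Z\log(2/\phi)$ by (4.8). Hence (4.7) gives

$$
(\mathbb EI^p)^{1/p}\le Cp\log(1/\eta)\,\phi^{\gamma/2}\log^3(2/\phi)\,Z^2\le Cp\log(1/\eta)\,\theta^{\gamma/8}Z^2 .
$$

This completes the proof. ∎

The next lemma shows that a large slope produces a decrease of the misfit or a large gain $\mathcal G$.

**Lemma 4.6.** *There is an absolute constant $C_1$ with the following property. If $\delta\in(0,1/8]$ and*

$$
\max\{C_1\delta^\gamma E,\ 2\nu/\delta\}\le\chi\le2m, \tag{4.9}
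$$

*then $\Lambda(\|r\|_1-\|r'\|_1)+\mathcal G\ge\delta^2\chi^2/256$.*

*Proof.* Choose $t_1>0$ with $M_r(t_1^2)=\delta\chi$. For large enough $C_1$, (4.3) and (4.9) give $K(t_1)\le\chi t_1/2$. Hence

$$
\chi t_*\ge\|r\|_1-\|r-t_*a\|_1\ge\chi t_1/2 .
$$

Since $\omega\ge1/2$, we get $t\ge t_1/4$, and convexity gives $\|r\|_1-\|r'\|_1\ge\chi t_1/4$.

If $\Lambda\ge\delta\chi/(4t_1)$, the first term in the claim is at least $\delta\chi^2/16$. Otherwise $H(t_1^2)\ge\delta\chi/(4t_1)$, because $\nu\le\delta\chi/2$. In that case $\mathcal G\ge(t_1/4)^2H(t_1^2)^2\ge\delta^2\chi^2/256$. ∎

### 4.3. Uniform Estimates for Gaussian Matrices

The iterates depend on $G$, so regularity must hold for all residual vectors simultaneously.

**Lemma 4.7.** *Assume (A1), and let $\nu=\lceil C_2\sqrt{m\tau}\rceil$ for a sufficiently large absolute constant $C_2$. With probability at least $1-C\mathrm e^{-\sqrt m}$, the following holds. For every $r\in\mathbb R^m$ without zero entries there are numbers $E_j$ with*

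$$
E_j\le Cm,\qquad\sum_j\pi_jE_j^2\le C\bar\rho\,m^2,
$$

*such that $Gw$ is $E_j$-regular at $r$ for every unit vector $w\in\mathcal R(B_j)$.*

*Proof.* Write $a=Gw$. We use repeatedly that $1\le\tau\le\bar\rho d\le\bar\rho m$ and that there are at most $\mathrm e^{\sqrt m}$ blocks.

*Step 1: counting entries.* Apply Lemma 2.1(2) to the rows of $GP_j$, with $s=3\sqrt m$ and each dyadic $p\in[\sqrt{\tau/m},1]$. Then $L\le C\sqrt{m\tau}$. Outside an event of probability $C\mathrm e^{-\sqrt m}$, a union bound gives

$$
\#\{i:a_i\in I\}\le3m\Pr(\xi\in I)+C\sqrt{m\tau} \tag{4.10}
$$

for all $j$, all $w$ and all intervals $I$. This implies (R3).

*Step 2: truncation.* Let $y_0=\sqrt{8\log(2m/\tau)}$, and let $a'$ be the projection of $a$ onto the cube $\mathcal K=[-y_0,y_0]^m$. By (4.10), $a''=a-a'$ has at most $C\sqrt{m\tau}$ nonzero entries.

Put $T_j=\sup_w\operatorname{dist}(Gw,\mathcal K)^2$. The unit sphere of $\mathcal R(B_j)$ lies in the convex hull of $2\mathcal N$, where $\mathcal N$ is a $\frac12$-net of that sphere with at most $5^\tau$ points. For a unit vector $w$,

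$$
\mathbb E\operatorname{dist}(2Gw,\mathcal K)^2\le4m\,\mathrm e^{-y_0^2/8}=2\tau .
$$

Convexity of the distance and Gaussian concentration give $T_j\le C(\tau+s)$ with probability at least $1-\mathrm e^{-s}$. By a union bound and Lemma 2.2, outside an event of probability $C\mathrm e^{-\sqrt m}$,

$$
\max_jT_j\le C\sqrt{m\tau},\qquad\sum_j\pi_jT_j\le C\bar\rho m. \tag{4.11}
$$

So (R2) holds as soon as $E_j\ge\sqrt{mT_j}$.

*Step 3: discrepancy on cells.* Let $l_0=\lceil\log_2m\rceil$. For $0\le l\le l_0$, a *pattern of level $l$* consists of signs $\varsigma_i\in\{\pm1\}$ and a partition of the rows into at most $2^l$ cells of size at most $2^{l_0-l}$. There are at most $2^{(l+1)m}$ such patterns. For a pattern and an integer $0\le k\le y_0$, set

$$
\Delta_{jlk}=\max_{\text{cells }S}\ \sup_w\ \sup_{|y|\ge k}\Big|\sum_{i\in S}\big(\mathbf 1\{\varsigma_ia_i>y\}-\bar\Phi(y)\big)\Big| .
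$$

For negative $y$ we pass to complements, so all the half-spaces involved have probability at most $\mathrm e^{-k^2/2}$.

Fix the pattern and put $\mu_{lk}=2m2^{-l}\mathrm e^{-k^2/2}$. Lemma 2.1(2) and a union bound over the cells give

$$
\Delta_{jlk}\le C\big(\sqrt{\mu_{lk}L_j}+L_j\big),\qquad L_j=\tau(1+k^2)+l+s_j,
$$

with random variables $s_j$ as in Lemma 2.2. Apply that lemma with $T=Cm(1+l+k)$, and take a union bound over the patterns and over $l$ and $k$. Outside an event of probability $C\mathrm e^{-m}$, we then have in all cases

$$
\sum_j\pi_jL_j\le C\bar\rho m(1+l+k^2).
$$

The size of the cells gives $\Delta_{jlk}\le2m2^{-l}$. Inequality (4.10) gives $\Delta_{jlk}\le Cm\,\mathrm e^{-k^2/16}$, because $k\le y_0$. Taking the geometric mean,

$$
\mu_{lk}+\Delta_{jlk}\le Cm\,2^{-l/2}\mathrm e^{-k^2/32}. \tag{4.12}
$$

Since $\Delta_{jlk}^2\le CL_j(\mu_{lk}+\Delta_{jlk})$, it follows that

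$$
\Big(\sum_j\pi_j\Delta_{jlk}^2\Big)^{1/2}\le Cm\sqrt{\bar\rho(1+l+k^2)}\;2^{-l/4}\mathrm e^{-k^2/64}. \tag{4.13}
$$

*Step 4: summation.* Given $r$, sort the rows by $|r_i|$ and take $\varsigma_i=\operatorname{sign}(r_i)$. At level $l$, cut the sorted list into consecutive cells of length $2^{l_0-l}$, the last one possibly shorter. For these patterns define

$$
E_j=\tau+\sqrt{mT_j}+\sum_{l,k}2^{\gamma l}\mathrm e^{\gamma(k+1)^2}\Delta_{jlk}.
$$

Since $\gamma<1/64$, the two asserted bounds on $E_j$ follow from (4.11)–(4.13).

It remains to check (R1). The set $\{i:|r_i|\le s\}$ is an initial segment of the sorted list, of length $N=N_r(s)$. It is a disjoint union of at most one cell from each level with $2^{-l}\le N/m$. For $-y_0\le y<y_0$, truncation does not change the indicators, so (R1) follows with $k=\lfloor|y|\rfloor$. For all other $y$,

$$
|\Delta(s,y)|=N\bar\Phi(|y|)\le\tau\,(N/m)^\gamma \mathrm e^{-\gamma y^2},
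$$

because $m\,\mathrm e^{-y_0^2/4}\le\tau$. ∎

Every residual in $b+\mathcal R(A)$ has the form $r=e+Gh$ with $h\in\mathbb R^d$. Write

$$
F(r)=\|r\|_1-\|e\|_1 .
$$

The next lemma contains standard estimates for $\ell_1$ decoding, in the form that we need.

**Lemma 4.8.** *Let $0<\theta\le\zeta/40$, and let Assumption 4.1 hold with $\varepsilon\le c\theta^4$. With probability at least $1-C\mathrm e^{-\sqrt m}$, all singular values of $G$ lie in $[\sqrt m/2,\,2\sqrt m]$, and for every $e$ allowed by (A2) and every $r=e+Gh$,*

$$
\tfrac\zeta8m\|h\|-2\sigma m\le F(r)\le2m\|h\|, \tag{4.14}
$$

$$
M_r(v)\le\theta m+m\sqrt v/\|h\|\qquad(v>0,\ h\ne0). \tag{4.15}
$$

*Proof.* The singular value bounds are standard, and they imply the upper bound in (4.14). Since $1\le d\le\varepsilon m$, we have $C\sqrt{m(d+\sqrt m)}\le\theta m/2$.

Apply Lemma 2.1(1) with $s=\sqrt m$ to the vectors $(G_{i,:},e_i^\circ)$. Counting the adversarial rows separately, we get

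$$
N_r(s)\le\theta m+\sqrt{2/\pi}\,ms/\|h\|\qquad\text{for all }s\ge0 .
$$

Substituting this into $M_r(v)=\int_0^\infty N_r(s)(s/v)\mathrm e^{-s^2/(2v)}ds$ gives (4.15).

Let $S_0=\{i:|e_i^\circ|\le\sigma\}$, let $T$ be the set of adversarial rows, and put $u=Gh$. Termwise comparison gives

$$
F(r)\ge\sum_{i\in S_0}|u_i|+\sum_{i\notin S_0}\operatorname{sign}(e_i^\circ)u_i-2\sum_{i\in T}|u_i|-2\sigma m .
$$

By Lemma 2.1(1) and $\Pr(|\xi|>1/2)>0.6$, at least $\zeta m/2$ rows of $S_0$ have $|u_i|>\|h\|/2$, uniformly in $h$. The second sum is the inner product of $h$ with one Gaussian vector, whose norm is at most $\theta m$ with the required probability. Finally, $\sum_{i\in T}|u_i|\le2\sqrt\varepsilon\,m\|h\|$. Since $\zeta/4-\theta-4\sqrt\varepsilon\ge\zeta/8$, (4.14) follows. ∎

### 4.4. Convergence Analysis

We first treat the auxiliary sequence, which does not depend on $f$.

**Theorem 4.9.** *Let $\zeta\in(0,1]$, $\kappa\ge1$ and $\eta\in(0,1/2]$. There are constants $c_0=c_0(\zeta,\kappa)>0$ and $\varepsilon=\varepsilon(\zeta,\kappa,\eta)>0$ such that, under Assumption 4.1, the following holds with probability at least $1-C\mathrm e^{-\sqrt m}$ over $G$.*

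*For all data allowed by (A2) and every $z_0^*\in b+\mathcal R(A)$ without zero entries, Algorithm 1 satisfies*

$$
\mathbb E\|z_k^*-e\|^2\le\frac C{\zeta^2}\Big[\Gamma_0\,(1-c_0\rho)^k\,\|z_0^*-e\|^2+m\sigma^2\Big]\qquad(k\ge0), \tag{4.16}
$$

*where the expectation is over the draws of the algorithm, and*

$$
\Gamma_0=\prod_{i=1}^m\Big(1+\frac{\|z_0^*-e\|}{\sqrt m\,|z_{0,i}^*|}\Big)^{1/m}.
$$

*If $\sigma=0$, then $\hat y=A\bar x$ is the unique minimizer of $\|b-y\|_1$ over $\mathcal R(A)$, and $b-z_k^*$ converges to it linearly in mean square.*

*Proof.* The constants $\delta\in(0,1/8]$ and $\theta\le\zeta/40$ are chosen below, and $\varepsilon=c\theta^4$. We work on the events of Lemmas 4.7 and 4.8. Uniqueness for $\sigma=0$ follows from (4.14).

Let $r=e+Gh$ have no zero entry. If $F(r)>\sigma m$, put $\Lambda(r)=4m^2/F(r)$. By (4.14) and (4.15), the pair $(r,\Lambda(r))$ is admissible. Define

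$$
\Psi(r)=F(r)\exp\big(W(r,\Lambda(r))/m^2\big).
$$

If $F(r)\le\sigma m$, put $\Psi(r)=0$. We claim that one column step from $r$ to $r'$ satisfies

$$
\mathbb E\,\Psi(r')\le(1-c_0\rho)\Psi(r). \tag{4.17}
$$

Since $F$ does not increase, we may assume $F(r)>\sigma m$.

*The slopes.* Let $q=G^\top\operatorname{sign}r$. Convexity gives $\langle q,h\rangle\ge F(r)$, and (4.14) gives $\|h\|\le24F(r)/(\zeta m)$. Hence

$$
\zeta m/24\le\|q\|\le2m .
$$

If $B_j^\top q=0$, block $j$ does not move $r$, and we set $\chi_j=0$. Otherwise its direction is a positive multiple of $Gw_j$, where $w_j=B_jB_j^\top q/\|B_jB_j^\top q\|$. Its slope $\chi_j=\langle w_j,q\rangle$ satisfies

$$
\|B_j^\top q\|/\|B_j\|\le\chi_j\le\|P_jq\| .
$$

Therefore

$$
\frac{\zeta^2}{576}\,\rho m^2\le\sum_j\pi_j\chi_j^2\le4\bar\rho m^2. \tag{4.18}
$$

Let $E_j$ be given by Lemma 4.7, and put $Z_j=\chi_j+E_j+\nu$. Since $\nu^2\le Cm\tau\le C\varepsilon\bar\rho m^2$, we have

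$$
Z_j\le Cm,\qquad\sum_j\pi_jZ_j^2\le C\kappa\rho m^2. \tag{4.19}
$$

*One block.* Let $Y_j=\delta^2\chi_j^2/1024$ if $(\chi_j,E_j)$ satisfies (4.9), and let $Y_j=0$ otherwise. We apply Lemmas 4.5 and 4.6 with $\Lambda'=\Lambda(r')\ge\Lambda(r)$. When $F(r')\le\sigma m$ we take any sufficiently large $\Lambda'$ instead; in that case $\Psi(r')=0$. Since

$$
\frac{F(r')}{F(r)}\le\exp\Big(-\frac{\Lambda(r)\,(\|r\|_1-\|r'\|_1)}{4m^2}\Big),
$$

the two lemmas give

$$
\Psi(r')\le\Psi(r)\exp\big((\Xi-Y_j)/m^2\big).
$$

Put $\epsilon_1=\theta^{\gamma/8}\log(1/\eta)$. Expand $\mathrm e^{\Xi/m^2}$ in its power series and use the moment bound of Lemma 4.5 together with $Z_j\le Cm$. If $\epsilon_1$ is below an absolute constant, this yields $\mathbb E\,\mathrm e^{\Xi/m^2}\le1+C\epsilon_1Z_j^2/m^2$. As $Y_j\le m^2$, we conclude that

$$
\mathbb E[\Psi(r')\mid j]\le\Psi(r)\Big(1-\frac{Y_j}{2m^2}+\frac{C\epsilon_1Z_j^2}{m^2}\Big). \tag{4.20}
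$$

*Averaging over blocks.* For every $j$,

$$
Y_j\ge\frac{\delta^2}{1024}\big(\chi_j^2-C_1^2\delta^{2\gamma}E_j^2-4\nu^2/\delta^2\big).
$$

By (4.18) and Lemma 4.7,

$$
\sum_j\pi_jY_j\ge\frac{\delta^2\rho m^2}{1024}\Big(\frac{\zeta^2}{576}-C\kappa\delta^{2\gamma}-\frac{C\kappa\varepsilon}{\delta^2}\Big).
$$

Choose $\delta=\delta(\zeta,\kappa)$ and then $\theta$ so that each negative term is at most a quarter of the positive one.

By the singular value bounds, the algorithm draws block $j$ with a probability in $[\pi_j/16,16\pi_j]$. Hence (4.19) and (4.20) give

$$
\mathbb E\,\Psi(r')\le\Psi(r)\big(1-c\,\delta^2\zeta^2\rho+C\epsilon_1\kappa\rho\big).
$$

Decrease $\theta$ until $C\epsilon_1\kappa\le c\,\delta^2\zeta^2/2$. This proves (4.17) with $c_0=c\,\delta^2\zeta^2/2$.

*The initial potential.* Let $r=z_0^*$ and $F_0=F(r)\le\sqrt m\,\|z_0^*-e\|$. Suppose that $F_0>\sigma m$. On $(0,V]$ we have $M_r\le2\theta m$, and $2V\le(F_0/m)^2$. Using (4.5) and $\mathrm e^{-s}\le1/(1+s)$,

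$$
W(r,\Lambda(r))\le4\theta^2m^2+2\theta m\sum_i\log\Big(1+\frac{2V}{r_i^2}\Big)\le m^2(4\theta^2+4\theta\log\Gamma_0).
$$

Thus $\Psi(z_0^*)\le2\Gamma_0(F_0)_+$, and this also holds when $F_0\le\sigma m$. Finally, (4.14) and $F(z_k^*)\le F_0$ give

$$
\|z_k^*-e\|^2\le\frac{48^2}{\zeta^2m}\max\{F(z_k^*),\sigma m\}^2\le\frac{48^2}{\zeta^2m}\big((F_0)_+\Psi(z_k^*)+\sigma^2m^2\big).
$$

Taking expectations and iterating (4.17) proves (4.16). ∎

**Remark 4.10.** We compare the theorem with the smooth case and with the obvious lower bounds.

1. On the event of the theorem, $\rho$ is within an absolute factor of $\sigma_{\min}^2(A)/(\beta^{\mathcal J}_{\max}\|A\|_F^2)$. This is the contraction gap obtained in [5] for the least-squares misfit.
2. Let $B=I$, with blocks of equal size $\tau$, and let $\sigma=0$. For fixed $\zeta$, each digit costs $O(n/\tau)$ column steps, or $O(mn)$ operations. The order $\tau/n$ of the gap is optimal. Indeed, for $\tau\le n/16$ a given block is still unused after $k$ steps with probability at least $(1-16\tau/n)^k$. The order $m\asymp d$ is also optimal, since $\mathcal R(A)=\mathbb R^m$ when $m\le d$.
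3. The factor $\Gamma_0$ enters the iteration count only through its logarithm. Suppose that $e=e^\circ$, that $\bar x$ is fixed with $B\bar x\ne0$, and that $z_0^*=b$. Then the $b_i$ are independent normal variables of variance $\|B\bar x\|^2$. Since $\sup_s\mathbb E(1+2/|\xi+s|)^{1/2}\le C$, Markov's inequality gives $\Gamma_0\le C$ outside a further event of probability $\mathrm e^{-m}$.
4. The rate constant $c_0$ does not depend on $\eta$, and $1/\varepsilon$ grows only polynomially in $\log(1/\eta)$. The constants produced by the proof are small, and we have not tried to optimize them.

The primary sequence is now handled by the argument of [5, 16].

**Theorem 4.11.** *Consider the setting and the event of Theorem 4.9, with $\sigma=0$. Let $f:\mathbb R^n\to\mathbb R$ be $\mu_f$-strongly convex, and suppose that (2.1) holds at the solution $\hat x$ of (1.1) with $g^*=\|\cdot\|_1$. Put*

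$$
c_1=\frac{\mu_f}{2\beta^{\mathcal I}_{\max}\|A\|_F^2},\qquad q_0=\max\{1-c_1\theta_f,\ 1-c_0\rho\}<1 .
$$

*Then Algorithm 1 satisfies*

$$
\frac{\mu_f}2\,\mathbb E\|x_k-\hat x\|^2\le q_0^k\Big(D_f^{x_0^*}(x_0,\hat x)+\frac{Cc_1\Gamma_0}{\zeta^2}\,k\,\|z_0^*-e\|^2\Big).
$$

*Proof.* Write $D_k=D_f^{x_k^*}(x_k,\hat x)$, $u=Ax_k-\hat y$ and $v=z_{k+1}^*-e$. The residual in (3.2) is $(u+v)_{\mathcal I}$. Let $t_{\mathcal I}=\mu_f/(\beta^{\mathcal I}_{\max}\|A_{\mathcal I,:}\|_F^2)$, so that $t_{\mathcal I}\|A_{\mathcal I,:}\|^2\le\mu_f$. Smoothness of $f^*$ gives

$$
D_{k+1}\le D_k-t_{\mathcal I}\langle(u+v)_{\mathcal I},u_{\mathcal I}\rangle+\tfrac{t_{\mathcal I}}2\|(u+v)_{\mathcal I}\|^2
=D_k-\tfrac{t_{\mathcal I}}2\|u_{\mathcal I}\|^2+\tfrac{t_{\mathcal I}}2\|v_{\mathcal I}\|^2 .
$$

Average over $\mathcal I$ and use (2.1), which applies because $x_k^*\in\mathcal R(A^\top)$. This yields

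$$
\mathbb ED_{k+1}\le q_0\,\mathbb ED_k+c_1\mathbb E\|z_{k+1}^*-e\|^2 .
$$

Inserting (4.16) and iterating proves the claim. ∎

## 5. The Necessity of Relaxation

We now show that nonoptimal stationary points occur under Assumption 4.1, and that Theorem 4.9 fails for $\omega_k\equiv1$. Let $\mathbf 1$ be the all-ones vector.

**Proposition 5.1.** *Let $A\in\mathbb R^{m\times n}$ be standard Gaussian, with $2\le n\le m$, and use single-column blocks. Let $T$ be a fixed set of rows with*

$$
|T|\ge C\big(m/\sqrt n+\sqrt{m\log m}\big).
$$

*With probability at least $1-1/m$ there are data $b=A\bar x+e$ without zero entries, with $e$ supported in $T$, for which Algorithm 1 with $z_0^*=b$ and $\omega_k\equiv1$ satisfies*

$$
\mathbb E\|z_k^*-e\|^2\ge\frac{\|A_{:,1}\|^2}{\|A\|_F^2}\,\|A\mathbf 1\|^2>0\qquad\text{for all }k\ge1 .
$$

*Proof.* Let $\bar x=(2,1,\dots,1)^\top$. Put $e_i=-(A\mathbf 1)_i$ for $i\in T$ and $e_i=0$ otherwise. Then $r=A\mathbf 1+e$ vanishes on $T$, and $b=r+A_{:,1}$ almost surely has no zero entry.

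The one-sided derivatives of $\|\cdot\|_1$ at $r$ in the directions $\pm A_{:,j}$ are

$$
\sum_{i\in T}|A_{ij}|\pm\sum_{i\notin T}A_{ij}\operatorname{sign}\big((A\mathbf 1)_i\big).
$$

Each is a sum of $m$ independent sub-Gaussian variables, with mean at least $\sqrt{2/\pi}\,(|T|-m/\sqrt n)$. By Hoeffding's inequality, all $2n$ derivatives are positive with probability at least $1-1/m$.

On this event, $r$ is the unique minimizer of $\|\cdot\|_1$ on every line $r+\mathbb RA_{:,j}$. If the first column is drawn first, the line search moves $b$ exactly to $r$, and no later step moves it. Since $r-e=A\mathbf 1$, the claim follows. ∎

The required fraction $|T|/m$ tends to zero as $n\to\infty$. So for large $n$ and $m\ge n/\varepsilon$, these data satisfy Assumption 4.1 with $e^\circ=0$. The stationary point $r$ is then present, yet by Theorem 4.9 the randomly relaxed method converges linearly. It does so even from starting residuals without zero entries that lie arbitrarily close to $r$, after a delay of order $\rho^{-1}\log\Gamma_0$.

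## 6. Conclusion

For Gaussian measurements of a well-conditioned dictionary, the averaging block extended Bregman-Kaczmarz method can use the $\ell_1$ misfit without smoothing. Under Assumption 4.1 and without dense noise, a randomly relaxed weighted-median step removes impulsive noise exactly, with the least-squares contraction gap up to a constant factor. Each step with a large slope either reduces the misfit or disperses the small residuals that obstruct the line search.

Three questions remain open. We have not determined the largest adversarial fraction that the method tolerates. Our proof uses the Gaussian distribution in Lemmas 2.2 and 4.3, and does not cover other ensembles. Finally, Proposition 5.1 does not exclude that the unrelaxed method converges from almost every starting point.
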